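\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The Graphon Kuramoto Model with Completely Monotone Gaussian Frequency Noise: Exact Synchronization Threshold and Uniform-in-Time Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kuramoto oscillators on a continuous graphon whose intrinsic frequencies are independent, identically distributed stochastic processes. Each frequency is the sum of a static centered Gaussian scale mixture and an independent, nonzero, stationary centered Gaussian noise. The covariance of the noise is completely monotone apart from a possible white component. This covers Ornstein--Uhlenbeck noise and fractional Gaussian noise with Hurst index at least $1/2$. We prove that the critical coupling $K_c$ predicted by linearization is the exact threshold of the nonlinear system. For $K\leqslant K_c$, all solutions converge to incoherence, uniformly over the initial data, and the order parameter decays exponentially if $K<K_c$. For $K>K_c$, an arbitrarily small symmetric initial bias produces lasting synchronization. Just above $K_c$, the largest asymptotic order parameter is of order $\sqrt{K-K_c}$. The main tool is a sharp inequality: the $L^2$ gain from a forcing of any size to the mean response of one oscillator equals the gain of the linearization. Finally, for independent initial phases whose laws vary continuously with the label, we show that the discrete-time network converges to the graphon system uniformly in time when $K\leqslant K_c$, with no relation between the network size and the step size. For every $K>K_c$ there are such initial data for which this fails.
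\end{abstract}

\section{Introduction}
A graphon particle system replaces a large heterogeneous network by a continuum of independent processes that are coupled through their laws. The replacement is most useful when the continuum can be analysed over long times and the network follows it for equally long. For coupled oscillators, the basic long-time question is the coupling strength at which synchronization begins. In the classical models an oscillator keeps its frequency forever (\cite{Kuramoto}) or is perturbed by white noise (\cite{Sakaguchi}). Many real oscillators, such as cellular clocks, lie between these extremes: their frequencies drift and have memory (\cite{RN}).

\subsection{Related Work}
Laws of large numbers for graphon particle systems on bounded time intervals were proved in \cite{BCW} and \cite{BCN}. Chen, Li and Zong (\cite{CLZ1}) introduced graphon particle systems with time-varying random coefficients, motivated by Kuramoto oscillators whose frequencies are stochastic processes. They studied well-posedness and the approximation by discrete-time networks on a fixed interval, letting first the step size tend to zero and then the network size tend to infinity. Long-time results have been obtained under strong convexity (\cite{CLZ2}), under dissipativity (\cite{BW}), and for exchangeable diffusions on the torus (\cite{DT}). None of these settings includes oscillators with drifting frequencies.

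For static frequencies, the linear stability analysis of incoherence goes back to \cite{SM}, and local nonlinear stability was proved in \cite{Chiba}, \cite{FGG} and \cite{Dietert}. The closest result to ours is Dietert's global estimate (\cite{Dietert}, Theorem 1). If the frequency law is $g$ and $K<2/\int_0^\infty|\hat g|$, then the order parameter is square integrable for all data of finite energy. This is sharp when $\hat g\geqslant0$; see \cite{DF} for the endpoint. For identical oscillators with white noise, the global dynamics is described in \cite{GPP}. Thresholds on graph limits were studied in \cite{CM} and \cite{GJKM}. Linear stability does not imply global stability in general: with bimodal frequencies, stable incoherence can coexist with synchronized states (\cite{Martens}).

For Ornstein--Uhlenbeck frequencies, Rougemont and Naef (\cite{RN}) and T\"onjes (\cite{Tonjes}) computed the linear threshold. An approximate theory in \cite{MP} predicts that the critical exponent $1/2$ survives the memory of the noise. The rough Kuramoto model of \cite{BKLR} concerns a different question, the local synchronization of finitely many oscillators. We know of no earlier proof that the linear threshold governs the nonlinear mean field dynamics with colored noise, even on the complete graph.

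\subsection{Motivations and Models}
Let $A$ be a graphon and $K\geqslant0$. The phase of oscillator $p\in[0,1]$ obeys
\begin{equation}\label{model}
d\theta_p(t)=K\int_0^1A(p,q)\Big(\int_{\mathbb R}\sin(\theta-\theta_p(t))\,\mathcal L(\theta_q(t))(d\theta)\Big)dq\,dt+dX_p(t).
\end{equation}
Here $X_p(t)$ is the phase that the oscillator would accumulate without coupling. The $X_p$ are independent copies of a continuous process $X$ with stationary increments and $X(0)=0$. When $dX_p=\eta_p(t)dt+\sqrt{2D}\,dB_p$, this is the system of \cite{CLZ1} with sine interaction and random coefficient $\eta_p$.

Define the complex state, the local order parameter and the local field by
\[
z_p=e^{\ii\theta_p},\qquad R_p(t)=E[z_p(t)],\qquad f_p(t)=\frac K2\int_0^1A(p,q)R_q(t)\,dq .
\]
Then (\ref{model}) becomes the Riccati equation
\begin{equation}\label{riccati}
\dot z=\ii\dot Xz+f-\bar fz^2
\end{equation}
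with $(z,X,f)=(z_p,X_p,f_p)$. We read (\ref{riccati}) as an ordinary differential equation for $e^{-\ii X}z$. Incoherence is the state in which every $z_p$ is uniform on the unit circle.

Let $\kappa(t)=E[e^{\ii X(t)}]$ and $\chi=\int_0^\infty\kappa$, and let $\lambda$ be the largest eigenvalue of the integral operator with kernel $A$. For initial phases independent of the noise, dropping the quadratic term in (\ref{riccati}) gives $R_p=R_p(0)\kappa+\kappa*f_p$. If $\kappa>0$, this linear equation loses stability at
\begin{equation}\label{Kc}
K_c=\frac{2}{\lambda\chi}.
\end{equation}

\textbf{Example 1}: Let $\dot X$ be the stationary Ornstein--Uhlenbeck process with covariance $\sigma^2e^{-\gamma|t|}$, and put $a=\sigma^2/\gamma^2$. Then
\[
K_c=2\gamma a^ae^{-a}\Big(\lambda\int_0^as^{a-1}e^{-s}ds\Big)^{-1}.
\]
For $A\equiv1$ this is the linear threshold of \cite{RN} and \cite{Tonjes}.

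\textbf{Example 2}: Let $X$ be a fractional Brownian motion with variance $\sigma^2t^{2H}$, where $1/2\leqslant H<1$. Then
\[
K_c=\frac{2(\sigma^2/2)^{1/(2H)}}{\lambda\,\Gamma(1+1/(2H))}.
\]
For $H>1/2$ the frequency has long memory.

Formula (\ref{Kc}) only describes infinitesimal perturbations, and it leaves three questions open. Can a synchronized population sustain itself below $K_c$? How does synchronization appear above $K_c$? Does a finite network, updated in discrete time, follow the graphon system for all time?

\subsection{Contributions}
We address these questions for every nonzero continuous graphon and for the frequency processes of Assumption \ref{noise}. These consist of a nonzero Gaussian noise with completely monotone covariance, possibly with a white part, and a static Gaussian scale mixture.

Our central result is Theorem \ref{gain}. The map from a deterministic input $f$ to the mean of the solution of (\ref{riccati}) started at $0$ has $L^2$ gain exactly $\chi$, with no restriction on the size of $f$. From this we obtain the following.
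\begin{itemize}
\item For $K\leqslant K_c$, every solution converges to incoherence, even if the initial phases are correlated with the past of the frequencies (Theorem \ref{sub}). In particular, no synchronized state survives below $K_c$.
\item For $K>K_c$, arbitrarily small symmetric biases lead to lasting synchronization. The transition is continuous, with exponent $1/2$ (Theorem \ref{super}).
\item For independent initial phases with continuously varying laws, the spatio-temporal approximation is uniform in time if $K\leqslant K_c$. For $K>K_c$ it is not uniform for symmetrically biased data (Theorem \ref{lln}).
\end{itemize}

To prove the gain inequality, we expand the response over histories in which the oscillator moves between the harmonics $z,z^2,\ldots$. A static frequency affects a history only through its area, that is, the time integral of the harmonic index. A noise with memory depends on the whole history. We use the area as the clock and attach a Hilbert space vector to each history. The vectors are chosen so that the averaged noise acts by contractions on every harmonic, while the coupling between harmonics stays skew-adjoint. This construction is the main new idea.

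Several ingredients are borrowed. The study of (\ref{riccati}) inside the unit disc comes from \cite{OA}. The skew-adjoint coupling and the variable dual to the frequency, which is our area, underlie the energy estimate of \cite{Dietert}. The static analogue of Theorem \ref{gain} is also close to the nonlinear Plancherel identity (\cite{TT}). We use the exponential vectors of Fock space (\cite{Partha}), in a way that resembles the factorization of multilinear Schur multipliers (\cite{JTT}). The passage from one oscillator to the network is a small-gain argument (\cite{Zames}).

Section II treats one forced oscillator. Section III treats the graphon system and its discretization, and Section IV concludes. The proofs are in the appendices.

We write $\mathcal L(\cdot)$ for the law of a random element and $u*v(t)=\int_0^tu(t-s)v(s)ds$. The uniform law on the unit circle $\mathbb S\subset\mathbb C$ is $\mathsf u$, and $W_1$ is the $1$-Wasserstein distance for the chordal metric on $\mathbb S$. The space $\mathcal C$ of continuous real paths starting at $0$ carries the locally uniform topology. For a kernel $G$, $\|G\|_{\infty\to1}$ is its operator norm from $L^\infty$ to $L^1$. We put
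\[
\|f\|_{\alpha,T}^2=\int_0^Te^{2\alpha t}|f(t)|^2dt,\qquad \chi(\alpha)=\int_0^\infty e^{\alpha t}\kappa(t)\,dt .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Sharp Gain Inequality}
This section concerns (\ref{riccati}) with a prescribed field. We begin with the hypothesis on the frequencies.

\begin{assumption}\label{noise}
$X(t)=\omega t+Y(t)$, where $\omega$ and $Y$ are independent and satisfy the following conditions.

(i) $Y$ is a continuous centered Gaussian process with $Y(0)=0$. For every real step function $n$ of compact support,
\[
E\Big[\Big(\int n\,dY\Big)^2\Big]=2D\int n^2+\iint n(s)n(t)\int_{(0,\infty)}e^{-\gamma|t-s|}\nu(d\gamma)\,ds\,dt .
\]
Here $D\geqslant0$, $\nu$ is a positive measure with $\int\min\{1,\gamma^{-1}\}\nu(d\gamma)<\infty$, and $D$ and $\nu$ are not both zero.

(ii) $\omega$ is the product of a standard normal variable and an independent variable $\varsigma\geqslant0$.
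\end{assumption}

Condition (ii) includes $\omega=0$ and the centered Gaussian, Cauchy, Laplace and Student laws. Example 1 has $\nu=\sigma^2\delta_\gamma$. In Example 2 with $H>1/2$, $\nu$ is a multiple of $\gamma^{1-2H}d\gamma$. Put $v(t)=\frac12E[Y(t)^2]$. Then $\kappa(t)=E[e^{-\varsigma^2t^2/2}]e^{-v(t)}$ is positive and decreasing.

We realize $Y$ through a Brownian motion $B$ and an independent Gaussian white noise $\mathsf W$ on $\mathbb R\times(0,\infty)$ with intensity $ds\,\nu(d\gamma)$:
\[
Y(t)=\sqrt{2D}\,B(t)+\int\Big(\int_0^t\sqrt{2\gamma}\,e^{-\gamma(r-s)}1_{\{s\leqslant r\}}dr\Big)\mathsf W(ds,d\gamma).
\]
Let $\{\mathcal F_t\}_{t\geqslant0}$ be any filtration such that $\omega$ and these noises up to time $t$ are $\mathcal F_t$-measurable, while the noises after $t$ are independent of $\mathcal F_t$. Splitting the noises at time $s$ gives
\begin{equation}\label{split}
X(s+t)-X(s)=X^{s,-}(t)+Y^{s,+}(t).
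\end{equation}
The path $X^{s,-}$ is $\mathcal F_s$-measurable and the Gaussian path $Y^{s,+}$ is independent of $\mathcal F_s$. Both are continuous, and their laws do not depend on $s$. We omit $s$ when $s=0$.

The covariance of $\dot Y^{+}$ is
\begin{equation}\label{poscov}
2D\delta(r-r')+\int\big(e^{-\gamma|r-r'|}-e^{-\gamma(r+r')}\big)\nu(d\gamma)\geqslant0 .
\end{equation}
Hence $\kappa_+(t):=E[e^{\ii Y^+(t)}]=e^{-v_+(t)}$, where $v_+'(t)=D+\int\gamma^{-1}(1-e^{-\gamma t})^2\nu(d\gamma)$. This derivative increases to
\[
D_\infty=D+\int\gamma^{-1}\nu(d\gamma)\in(0,\infty].
\]
Therefore $\kappa(t)\leqslant\kappa_+(t)\leqslant C_\alpha e^{-\alpha t}$ for every $\alpha<D_\infty$.

An \emph{input} is a deterministic, bounded and continuous function $f:[0,\infty)\to\mathbb C$, extended by zero to negative times. Its \emph{response} $m_f(t)$ is the mean of the solution of (\ref{riccati}) with $z(0)=0$.

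\begin{theorem}\label{gain}
If Assumption \ref{noise} holds and $0\leqslant\alpha<D_\infty$, then for every input $f$ and every $T>0$,
\[
\|m_f\|_{\alpha,T}\leqslant\chi(\alpha)\,\|f\|_{\alpha,T}.
\]
No smaller constant works for all $f$ and $T$.
\end{theorem}
\begin{proof}
This is proved in Appendix A.
\end{proof}

At and near the threshold we need two refinements, which quantify the loss caused by the nonlinearity.

\begin{lemma}\label{strict}
Let Assumption \ref{noise} hold, and fix a family of inputs that is uniformly bounded and uniformly equicontinuous on $[0,\infty)$. For every $\epsilon>0$ there is $c(\epsilon)>0$ such that, for all $f$ in the family and all $T\geqslant1$,
\[
\|m_f\|_{0,T}^2\leqslant\chi^2\|f\|_{0,T}^2-c(\epsilon)\operatorname{Leb}\{t\in[1,T]:|f(t)|\geqslant\epsilon\}.
\]
\end{lemma}

\begin{lemma}\label{cubic}
Under Assumption \ref{noise} there are $\delta_0,c,C>0$ such that, if $\|f\|_\infty\leqslant\delta_0$, $0\leqslant\alpha\leqslant\delta_0$ and $T\geqslant1$, then
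\begin{gather}
\|m_f\|_{\alpha,T}^2+c\int_0^Te^{2\alpha t}|f|^4dt+ce^{2\alpha T}\int_{T-1}^T|f|^2dt\leqslant(1+C\alpha)\chi^2\|f\|_{\alpha,T}^2,\label{cubic1}\\
\int_0^T|m_f-\kappa*f|\,dt\leqslant C\|f\|_\infty^2\int_0^T|f|\,dt.\label{cubic2}
\end{gather}
\end{lemma}

The last lemma shows that the initial state is forgotten at a rate independent of the input.

\begin{lemma}\label{memory}
Let Assumption \ref{noise} hold. Let $z$ solve (\ref{riccati}) with an input $f$ and an $\mathcal F_0$-measurable initial state satisfying $|z(0)|\leqslant1$. Then
\begin{gather}
|E[z(t)]-m_f(t)|\leqslant2\kappa_+(t),\label{forget}\\
|E[z(t)^l]|\leqslant\kappa_+(t)+2l\,(\kappa_+*|f|)(t),\qquad l\geqslant1.\label{modes}
\end{gather}
\end{lemma}

These three lemmas are also proved in Appendix A.

\section{The Synchronization Threshold and Law of Large Numbers}
\subsection{Synchronization Threshold of the Graphon System}
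\begin{assumption}\label{graphon}
The graphon $A:[0,1]^2\to[0,1]$ is symmetric, continuous and not identically zero.
\end{assumption}

Under this assumption $\lambda>0$ is the operator norm of $A$ on $L^2$. We fix a continuous eigenfunction $\phi\geqslant0$ for $\lambda$ with $\max\phi=1$.

Let $\{\mathcal F_t\}$ have the properties of Section II for all the oscillators. By a \emph{solution} we mean a solution of (\ref{model}) with any $\mathcal F_0$-measurable initial phases such that $p\mapsto\mathcal L(z_p(0),X_p)$ is measurable. The noise is additive and the drift is bounded and Lipschitz. Picard iteration in $R$ therefore gives existence and uniqueness, and shows that $R$ depends only on these laws. By stationarity, a solution observed from any time $s$ onward is again a solution. We write $\mu_{t,p}=\mathcal L(z_p(t))$.

\begin{theorem}\label{sub}
Let Assumptions \ref{noise} and \ref{graphon} hold, and let $K\leqslant K_c$.

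(i) $\sup_pW_1(\mu_{t,p},\mathsf u)\to0$ as $t\to\infty$, uniformly over all solutions.

(ii) If $0<\alpha<D_\infty$ and $K\lambda\chi(\alpha)<2$, then $\sup_p|R_p(t)|\leqslant Ce^{-\alpha t}$, with $C$ independent of the solution. Such an $\alpha$ exists for every $K<K_c$.
\end{theorem}
\begin{proof}
This is proved in Appendix B.
\end{proof}

Call the initial phases \emph{aligned} if they are mutually independent, are independent of the frequencies and noises, and have a common even law with $\rho:=E[\cos\theta_p(0)]>0$. The density $(1+2\rho\cos\theta)/(2\pi)$ with small $\rho$ is an example arbitrarily close to incoherence. Define
\[
r(K)=\sup_{\text{solutions}}\ \limsup_{t\to\infty}\ \sup_p|R_p(t)|.
\]
Theorem \ref{sub} gives $r(K)=0$ for $K\leqslant K_c$.

\begin{theorem}\label{super}
Let Assumptions \ref{noise} and \ref{graphon} hold.

(i) If $K>K_c$, there is $c_K>0$ such that every solution with aligned initial phases satisfies
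\[
\liminf_{t\to\infty}R_p(t)\geqslant c_K\phi(p),\qquad p\in[0,1].
\]

(ii) There are $c,C,\delta>0$ such that, for $K_c<K<K_c+\delta$,
\[
c\sqrt{K-K_c}\leqslant r(K)\leqslant C\sqrt{K-K_c}.
\]

(iii) If $0<K\leqslant K_c$ and $K\lambda\chi(\alpha)>2$, then $e^{\alpha t}\sup_p|R_p(t)|\to\infty$ for aligned initial phases.
\end{theorem}
\begin{proof}
This is proved in Appendix B.
\end{proof}

\begin{remark}
If $\omega=0$ and $0<K<K_c$, the equation $K\lambda\chi(\alpha)=2$ has a root in $(0,D_\infty)$, because $v(t)\leqslant D_\infty t$. By Theorem \ref{sub} (ii) and Theorem \ref{super} (iii), this root of the linear dispersion relation is the exact worst-case decay exponent of the nonlinear system.
\end{remark}

\subsection{Uniform-in-Time Spatio-Temporal Approximation}
Let $a_{N,ij}\in[0,1]$ be the weights of a network with $N$ nodes, and let $A^N$ be its step graphon. For a step size $h>0$ and $t_m=mh$, set $\theta^N_i(0)=\theta_{i/N}(0)$ and
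\begin{equation}\label{scheme}
\theta^N_i(t_{m+1})=\theta^N_i(t_m)+\frac{Kh}{N}\sum_{j=1}^Na_{N,ij}\sin\big(\theta^N_j(t_m)-\theta^N_i(t_m)\big)+X_{i/N}(t_{m+1})-X_{i/N}(t_m).
\end{equation}
Let $\mu^{N,h}_{t_m}$ be the empirical measure of the points $e^{\ii\theta_i^N(t_m)}$, and let $\mu_t=\int_0^1\mu_{t,p}\,dp$.

\begin{assumption}\label{network}
$\|A^N-A\|_{\infty\to1}\to0$. The initial phases are mutually independent and independent of the frequencies and noises, and $p\mapsto\mu_{0,p}$ is weakly continuous.
\end{assumption}

The first condition is convergence in cut norm. It holds in particular for the weights $a_{N,ij}=A(i/N,j/N)$ used in \cite{CLZ1}.

\begin{theorem}\label{lln}
Let Assumptions \ref{noise}, \ref{graphon} and \ref{network} hold. If $K\leqslant K_c$, then
\[
\sup_{m\geqslant0}E\big[W_1(\mu^{N,h}_{t_m},\mu_{t_m})\big]\to0
\]
as $N\to\infty$ and $h\to0$ in any manner. If $K>K_c$ and the initial phases are aligned, this supremum is at least $c_K\int_0^1\phi>0$ for every $N$ and $h$.
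\end{theorem}
\begin{proof}
This is proved in Appendix B.
\end{proof}

\section{Conclusions}
For the Gaussian frequency fluctuations of Assumption \ref{noise} and any nonzero continuous graphon, the number $K_c=2/(\lambda\chi)$ separates global incoherence from lasting synchronization. It also marks the end of the range in which the discrete-time network always follows the graphon system uniformly in time. Both facts rest on a gain inequality whose constant is that of the linearized oscillator. We have not proved convergence to a stationary synchronized state above $K_c$. We also leave open whether the gain inequality holds for wider classes of covariances or for non-Gaussian frequency processes.

\appendices
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{}

We first record some properties of (\ref{riccati}). Fix an input $f$ and put $F=\|f\|_\infty$. Let $x$ be a continuous complex path with $x(0)=0$ whose imaginary part is absolutely continuous and nondecreasing. For $|a|\leqslant1$, let $Z(t;a,x)$ solve (\ref{riccati}) with $X$ replaced by $x$ and with initial state $a$. The function $g=1-|Z|^2$ satisfies
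\begin{equation}\label{disc}
g'=2(\im x)'(1-g)-2\re(\bar fZ)\,g .
\end{equation}
Hence $|Z|\leqslant1$ and the solution is global. Let $k$ be a real, absolutely continuous, nondecreasing function with $k(0)=0$. By analytic dependence on parameters, $\zeta\mapsto Z(t;a,x+\zeta k)$ is continuous on $\im\zeta\geqslant0$ and holomorphic on $\im\zeta>0$.

Variation of constants gives, for $l\geqslant1$,
\begin{gather}
Z^l(t)=a^le^{\ii lx(t)}+l\int_0^te^{\ii l(x(t)-x(s))}\big(fZ^{l-1}-\bar fZ^{l+1}\big)(s)\,ds,\label{duhamel}\\
Z(t;a,x)-Z(t;0,x)=e^{\ii x(t)}\,a\exp\Big(-\int_0^t\bar f(s)\big(Z(s;a,x)+Z(s;0,x)\big)ds\Big).\label{diff}
\end{gather}

\emph{Proof of Theorem \ref{gain}:} The proof has four steps.

\emph{Step 1: histories.} Let $\mathcal P_u$ be the set of right-continuous paths $\ell:[0,\infty)\to\{1,2,\ldots\}$ that start at $1$ and have finitely many jumps, each of size $\pm1$, at points $0<u_1<\cdots<u_j<u$. The measure $d\ell$ sums over $j\geqslant0$ and over the directions of the jumps, and integrates $du_1\cdots du_j$. The paths with $j$ jumps have total measure at most $(2u)^j/j!$.

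The variable $u$ is the area, and $t_\ell(u)=\int_0^u du'/\ell(u')\leqslant u$ is the elapsed time. Define the amplitude
\[
a_u(\ell,t)=f\big(t-t_\ell(u)\big)\prod_{k=1}^jf_k\big(t-t_\ell(u)+t_\ell(u_k)\big),
\]
where $f_k=f$ if the $k$th jump is upward and $f_k=-\bar f$ if it is downward.

Suppressing the dependence on $\gamma>0$, put
\[
b(u)=\frac{1-e^{-\gamma u}}{\gamma},\qquad \xi_\ell(u)=\int_0^ue^{-\gamma(t_\ell(u)-t_\ell(u'))}du'-b(u).
\]
Since $1\leqslant\ell\leqslant\max\ell$, and by differentiation,
\begin{equation}\label{xi}
0\leqslant\xi_\ell\leqslant(\max\ell-1)\,b,\qquad \xi_\ell'=\gamma(1-1/\ell)\,b-\gamma\xi_\ell/\ell .
\end{equation}
For $\tau>0$ define
\begin{gather*}
\Delta_\tau(\ell)=\int_0^\tau\Big[D(\ell(u)-1)+\int\xi_\ell(u)\,\nu(d\gamma)\Big]du\in[0,\infty),\\
\psi_l(\tau,t)=\int_{\mathcal P_\tau}1_{\{\ell(\tau)=l\}}\,a_\tau(\ell,t)\,e^{-\Delta_\tau(\ell)}d\ell .
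\end{gather*}
We will prove
\begin{gather}
\sum_{l\geqslant1}\|\psi_l(\tau,\cdot)\|_{\alpha,T}^2\leqslant e^{2\alpha\tau}\|f\|_{\alpha,T}^2,\label{energy}\\
m_f=\int_0^\infty\kappa(\tau)\,\psi_1(\tau,\cdot)\,d\tau\quad\text{in }L^2(0,T).\label{repr}
\end{gather}
The inequality of the theorem then follows from Minkowski's inequality.

\emph{Step 2: the noise acts by contractions.} Fix $\tau$ and put $b_*(u)=b(\tau-u)$ for $0\leqslant u\leqslant\tau$. We have $b_*'=\gamma b_*-1$, so (\ref{xi}) gives
\[
(b_*\xi_\ell)'=-\xi_\ell+\gamma(1-1/\ell)\,b_*(b+\xi_\ell).
\]
The product $b_*\xi_\ell$ vanishes at $0$ and at $\tau$. Hence the function
\[
Q_u(\ell)=\int_0^u\Big[D(\ell-1)+(1-1/\ell)\int\gamma b_*(b+\xi_\ell)\,\nu(d\gamma)\Big]du'
\]
satisfies $Q_\tau(\ell)=\Delta_\tau(\ell)$.

Let $\mathcal K$ be the symmetric Fock space over $L^2(\nu)$. We use only that it is a Hilbert space with vectors $\mathsf E(y)$, indexed by real $y\in L^2(\nu)$, such that $\langle\mathsf E(y),\mathsf E(y')\rangle=e^{\langle y,y'\rangle}$. Define
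\[
\mathsf e_u(\ell)=e^{-Q_u(\ell)}\,\mathsf E\Big(\sqrt{b_*(u)/b(u)}\;\xi_\ell(u)\Big),\qquad \mathsf e_0(\ell)=\mathsf E(0).
\]
The argument of $\mathsf E$ is at most $(\max\ell)\sqrt{bb_*}\leqslant(\max\ell)\min\{\tau,\gamma^{-1}\}$, and the last function lies in $L^2(\nu)$. By dominated convergence, $u\mapsto\mathsf e_u(\ell)$ is continuous on $[0,\tau]$. Since $b_*(\tau)=0$,
\begin{equation}\label{endpoint}
\mathsf e_\tau(\ell)=e^{-\Delta_\tau(\ell)}\mathsf E(0).
\end{equation}

Let $G_u(\ell,\tilde\ell)=\langle\mathsf e_u(\ell),\mathsf e_u(\tilde\ell)\rangle$. Consider an interval on which two paths $\ell$ and $\tilde\ell$ both equal $l$. There (\ref{xi}) gives
\[
\Big(\frac{b_*}b\xi_\ell\xi_{\tilde\ell}\Big)'=\Big[\Big(\frac{b_*}b\Big)'-\frac{2\gamma b_*}{lb}\Big]\xi_\ell\xi_{\tilde\ell}+\gamma\Big(1-\frac1l\Big)b_*(\xi_\ell+\xi_{\tilde\ell}).
\]
The last term cancels against the corresponding terms of $Q_u(\ell)+Q_u(\tilde\ell)$. We obtain
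\begin{equation}\label{key}
-\frac{d}{du}\log G_u(\ell,\tilde\ell)=2D(l-1)+\int\Big\{2\gamma\Big(1-\frac1l\Big)bb_*+\Big[\frac{2\gamma b_*}{lb}-\Big(\frac{b_*}b\Big)'\Big]\xi_\ell\xi_{\tilde\ell}\Big\}\nu(d\gamma).
\end{equation}
The ratio $b_*/b$ is decreasing, so every term is nonnegative. Tonelli's theorem therefore justifies (\ref{key}) in integrated form, and the right side is a positive semidefinite kernel in $(\ell,\tilde\ell)$.

Taking $\tilde\ell=\ell$ between consecutive jumps shows that $\|\mathsf e_u(\ell)\|\leqslant1$. Next consider all paths in $\mathcal P_u$ that end at a given level $l$, and let $u+\delta\leqslant\tau$. By (\ref{key}), $G_u=G_{u+\delta}\,e^{P}$ on this set, where $P$ is positive semidefinite and the operations are entrywise. By the Schur product theorem, $G_u-G_{u+\delta}=G_{u+\delta}(e^P-1)$ is positive semidefinite. Thus, for these paths,
\begin{equation}\label{contraction}
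\mathsf e_u(\ell)\mapsto\mathsf e_{u+\delta}(\ell)\quad\text{extends to a linear contraction on their closed span.}
\end{equation}

\emph{Step 3: the energy inequality.} Let $\mathcal H=L^2\big([0,T],e^{2\alpha t}dt;\bigoplus_{l\geqslant1}\mathcal K\big)$. Define $\Psi(u)\in\mathcal H$ by
\[
\Psi_l(u,t)=\int_{\mathcal P_u}1_{\{\ell(u)=l\}}\,a_u(\ell,t)\,\mathsf e_u(\ell)\,d\ell .
\]
This expression vanishes for $t<0$. A path with $j$ jumps contributes an element of norm at most $CF^{j+1}$, which is integrable with respect to $d\ell$. The input is continuous except possibly at $0$. Dominated convergence therefore shows that $\Psi$ is continuous on $[0,\tau]$.

The operator
\[
(J\Psi)_l(t)=f(t)\Psi_{l-1}(t)-\bar f(t)\Psi_{l+1}(t),\qquad\Psi_0:=0,
\]
is bounded and skew-adjoint on $\mathcal H$. Split $\Psi(u+\delta)$ according to the number of jumps in $[u,u+\delta)$. The paths with no such jump contribute
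\[
\Psi^\delta_l(t)=\int_{\mathcal P_u}1_{\{\ell(u)=l\}}\,a_u(\ell,t-\delta/l)\,\mathsf e_{u+\delta}(\ell)\,d\ell .
\]
By (\ref{contraction}), $\|\Psi_l^\delta(t)\|_{\mathcal K}\leqslant\|\Psi_l(u,t-\delta/l)\|_{\mathcal K}$. Hence $\|\Psi^\delta\|\leqslant e^{\alpha\delta}\|\Psi(u)\|$.

By dominated convergence, $\Psi^\delta\to\Psi(u)$ as $\delta\downarrow0$, and the paths with exactly one such jump contribute $\delta J\Psi(u)+o(\delta)$. The remaining paths contribute $O(\delta^2)$. Since $\re\langle\Psi(u),J\Psi(u)\rangle=0$,
\[
\|\Psi(u+\delta)\|^2\leqslant e^{2\alpha\delta}\|\Psi(u)\|^2+o(\delta).
\]
The continuous function $e^{-2\alpha u}\|\Psi(u)\|^2$ thus has nonpositive upper right derivative, so it is nonincreasing. At $u=0$ it equals $\|f\|^2_{\alpha,T}$. By (\ref{endpoint}), $\Psi_l(\tau,t)=\psi_l(\tau,t)\mathsf E(0)$. This proves (\ref{energy}).

\emph{Step 4: the representation.} For $\re\zeta\geqslant0$, let $w_\zeta=Z(\cdot\,;0,x)$ with $x(t)=X(t)+\ii\zeta t$. Substituting $s=t-u/l$ in (\ref{duhamel}) gives
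\[
w_\zeta^l(t)=\int_0^{lt}e^{-\zeta u}e^{\ii l(X(t)-X(t-u/l))}\big(fw_\zeta^{l-1}-\bar fw_\zeta^{l+1}\big)(t-u/l)\,du .
\]
Take $\zeta>2F$. Iterate this identity starting from $l=1$, and stop a branch when it reaches $w_\zeta^0=1$. The remainder after $k$ iterations is at most $(2F/\zeta)^k$. Therefore
\[
w_\zeta(t)=\int_0^\infty e^{-\zeta\tau}\int_{\mathcal P_\tau}1_{\{\ell(\tau)=1\}}\,a_\tau(\ell,t)\,e^{\ii\int n\,dX}d\ell\,d\tau .
\]
Here the step function $n$ equals $\ell(u)$ at time $s=t-t_\ell(\tau)+t_\ell(u)$ for $0\leqslant u\leqslant\tau$, and it is zero elsewhere. It is supported in $[0,t]$ whenever $a_\tau(\ell,t)\neq0$.

Since $n\,ds=du$, we have $\int n=\tau$, $\int n^2=\int_0^\tau\ell$, and
\[
\frac12\iint n(s)n(s')e^{-\gamma|s-s'|}ds\,ds'=\int_0^\tau(b+\xi_\ell)\,du .
\]
Also $v(\tau)=D\tau+\int_0^\tau\!\int b\,d\nu\,du$. Assumption \ref{noise} now gives $E[e^{\ii\int n\,dX}]=\kappa(\tau)e^{-\Delta_\tau(\ell)}$, so
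\[
E[w_\zeta]=\int_0^\infty e^{-\zeta\tau}\kappa(\tau)\,\psi_1(\tau,\cdot)\,d\tau,\qquad\zeta>2F .
\]
Both sides are $L^2(0,T)$-valued functions of $\zeta$ that are holomorphic on $\re\zeta>0$ and continuous at $0$. For the left side this follows from $|w_\zeta|\leqslant1$, and for the right side from (\ref{energy}) with $\alpha=0$. Analytic continuation gives (\ref{repr}).

Finally, (\ref{duhamel}) shows that $m_{\epsilon f}/\epsilon\to\kappa*f$ uniformly on $[0,T]$ as $\epsilon\to0$. For $f(t)=e^{-\alpha t}$, the ratio $\|\kappa*f\|_{\alpha,T}/\|f\|_{\alpha,T}$ tends to $\chi(\alpha)$ as $T\to\infty$. So the constant is optimal. $\hfill\blacksquare$

\emph{Proof of Lemma \ref{strict}:} By (\ref{repr}), the Cauchy--Schwarz inequality and (\ref{energy}),
\[
\|m_f\|_{0,T}^2\leqslant\chi\int_0^\infty\kappa(\tau)\|\psi_1(\tau,\cdot)\|^2_{0,T}\,d\tau\leqslant\chi^2\|f\|^2_{0,T}-\chi\int_0^\infty\kappa(\tau)\|\psi_2(\tau,\cdot)\|^2_{0,T}\,d\tau .
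\]
A path ending at level $2$ has either one jump or at least three. For a path with one jump, (\ref{xi}) gives $0\leqslant\Delta_\tau\leqslant v(\tau)$. The other paths contribute $O(\tau^3)$. Hence $\psi_2(\tau,t)=\tau f(t)^2+o(\tau)$ as $\tau\downarrow0$, uniformly in $t\geqslant1$ and over the family.

There is therefore $\tau_0>0$ such that $|\psi_2(\tau,t)|\geqslant\tau\epsilon^2/2$ whenever $\tau\leqslant\tau_0$, $t\geqslant1$ and $|f(t)|\geqslant\epsilon$. Take $c(\epsilon)=\frac14\chi\epsilon^4\int_0^{\tau_0}\tau^2\kappa(\tau)d\tau$. $\hfill\blacksquare$

\emph{Proof of Lemma \ref{cubic}:} Replace $f$ by $f1_{[0,T]}$ in the right side of (\ref{repr}). This defines a function $m$ on $\mathbb R$ that equals $m_f$ almost everywhere on $[0,T]$. Write $m=m_1+m_3+m_5$, collecting the paths with $0$, $2$ and at least $4$ jumps.

Let $\|\cdot\|_q$ be the norm of $L^q(\mathbb R,e^{2\alpha t}dt)$. The shift $S_sf=f(\cdot-s)$ multiplies this norm by $e^{2\alpha s/q}$. An amplitude with $j$ jumps is, up to sign, a product of $j+1$ shifts of $f$ or $\bar f$ by at most $\tau$. Recall also that $e^{-\Delta_\tau}\leqslant1$, that these paths have measure at most $(2\tau)^j/j!$, and that $\kappa$ decays exponentially. For small $\delta_0$, all the sums below therefore converge with uniform constants.

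Bounding all but one factor by $\|f\|_\infty$ proves (\ref{cubic2}). H\"older's inequality gives
\begin{equation}\label{higher}
\|m_3+m_5\|_2^2+|\langle m_5,m_1\rangle|\leqslant C\|f\|_6^6 .
\end{equation}
Since $m_1=\int\kappa(\tau)S_\tau f\,d\tau$,
\[
\|m_1\|_2^2=\chi\,\chi(2\alpha)\|f\|_2^2-\mathcal D,\qquad\mathcal D=\frac12\iint\kappa(\tau)\kappa(\tau')\|S_\tau f-S_{\tau'}f\|_2^2\,d\tau\,d\tau' .
\]
Put $d(s)=\|S_sf-f\|_2$. Then $\mathcal D\geqslant c\int_0^2d(s)^2ds$ and $d(s)\leqslant d(s+s')+d(s')$. Averaging over $s'\in[0,1]$ gives $d(s)\leqslant C\sqrt{\mathcal D}$ for $s\leqslant1$. By the triangle inequality,
\begin{equation}\label{shifts}
d(s)\leqslant C(1+s)e^{\alpha s}\sqrt{\mathcal D},\qquad s\geqslant0 .
\end{equation}

A path contributing to $m_3$ goes $1\to2\to1$. Its amplitude has the form $-S_{s_1}f\,S_{s_2}f\,\overline{S_{s_3}f}$. Let $\beta>0$ be the integral of $\kappa(\tau)e^{-\Delta_\tau(\ell)}$ over these paths and over $\tau$. Remove the four shifts in $\langle m_3,m_1\rangle$ one at a time. H\"older's inequality and (\ref{shifts}) give
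\[
\big|\langle m_3,m_1\rangle+\chi\beta\|f\|_4^4\big|\leqslant C\sqrt{\mathcal D}\,\|f\|_6^3 .
\]
Together with (\ref{higher}) and Young's inequality, this yields
\[
\|m\|_2^2\leqslant(1+C\alpha)\chi^2\|f\|_2^2-\tfrac12\mathcal D-2\chi\beta\|f\|_4^4+C\|f\|_6^6 .
\]
After reducing $\delta_0$, the last term is at most $\chi\beta\|f\|_4^4$. Since $f$ vanishes after $T$, we also have $\mathcal D\geqslant c\,d(1)^2\geqslant ce^{2\alpha T}\int_{T-1}^T|f|^2$. This proves (\ref{cubic1}). $\hfill\blacksquare$

\emph{Proof of Lemma \ref{memory}:} We use a complex form of the Cameron--Martin formula. Let a continuous process $V$ and a variable $U$ be jointly centered Gaussian, and put $k(r)=E[V(r)U]$. Suppose that $\Phi(V+\zeta k)$ is bounded by a constant, is continuous on $\im\zeta\geqslant0$, and is holomorphic on $\im\zeta>0$. For real $\zeta$,
\[
E[e^{\zeta U}\Phi(V)]=E[e^{\zeta U}]\,E[\Phi(V+\zeta k)].
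\]
Both sides extend to the upper half-plane, so
\begin{equation}\label{CM}
E[e^{\ii U}\Phi(V)]=E[e^{\ii U}]\,E[\Phi(V+\ii k)] .
\end{equation}

Condition on $\mathcal F_0$ and take $V=Y^+$ and $U=Y^+(t)$. By (\ref{poscov}), $k$ is absolutely continuous and nondecreasing. Let $\Phi(y)$ be the factor multiplying $e^{\ii x(t)}$ in (\ref{diff}), with $a=z(0)$ and $x=X^-+y$.

The function $\zeta\mapsto\Phi(Y^++\zeta k)$ is bounded by $e^{2Ft}$ on the upper half-plane. On the real axis it is bounded by $2$, by (\ref{diff}). The maximum principle for bounded holomorphic functions gives $|\Phi(Y^++\ii k)|\leqslant2$. Now (\ref{CM}) proves (\ref{forget}).

For (\ref{modes}), take expectations in (\ref{duhamel}) and use
\[
\big|E[e^{\ii l(X(t)-X(s))}\mid\mathcal F_s]\big|=\kappa_+(t-s)^{l^2}\leqslant\kappa_+(t-s).
\]
The same argument proves (\ref{modes}) with $X$ replaced by $X+\ii k$, for any deterministic, absolutely continuous, nondecreasing $k$ with $k(0)=0$. We will use this extension below. $\hfill\blacksquare$

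\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{}

For every solution, $|f_p|\leqslant K/2$ and
\[
|R_p(t+s)-R_p(t)|\leqslant Ks+E[\min\{2,|X(s)|\}].
\]
So for fixed $K$ the fields of all solutions form a family to which Lemma \ref{strict} applies. By (\ref{Kc}),
\begin{equation}\label{op}
\chi^2\int_0^1|f_p(t)|^2dp\leqslant(K/K_c)^2\int_0^1|R_p(t)|^2dp .
\end{equation}

Put $I(t)=\int_0^1|f_p(t)|dp$. By (\ref{modes}), $\sup_p|f_p|\leqslant\frac K2\int|R_q|dq\leqslant\frac K2(\kappa_++2\kappa_+*I)$. A second use of (\ref{modes}) gives
\begin{equation}\label{smooth}
\limsup_{t\to\infty}\sup_p|E[z_p(t)^l]|\leqslant ClK\limsup_{t\to\infty}\int_t^{t+1}I(s)\,ds,
\end{equation}
where $C$ depends only on $\kappa_+$. The same holds with a supremum over all solutions inside both upper limits.

\emph{Proof of Theorem \ref{sub}:} We start with (ii). Let $\|R\|^2=\int_0^1\|R_p\|^2_{\alpha,T}\,dp$. By (\ref{forget}) and Theorem \ref{gain},
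\[
\|R\|\leqslant2\|\kappa_+\|_{\alpha,\infty}+\tfrac12K\lambda\chi(\alpha)\|R\| .
\]
Thus $\|R\|$ is bounded independently of $T$ and of the solution. Since $|f_p(t)|\leqslant\frac K2(\int|R_q(t)|^2dq)^{1/2}$, the norms $\|f_p\|_{\alpha,\infty}$ are uniformly bounded. Now (\ref{modes}) and the Cauchy--Schwarz inequality give the exponential bound. For $K<K_c$, a suitable $\alpha$ exists by continuity of $\chi(\alpha)$.

We turn to (i). Let $m_p^s(t)$, $t\geqslant s$, be the mean of the solution of (\ref{riccati}) with field $f_p$ that starts from $0$ at time $s$. By (\ref{forget}),
\[
\Lambda(s):=\int_s^\infty\!\!\int_0^1|R_p-m_p^s|\,dp\,dt\leqslant2\int_0^\infty\kappa_+ .
\]
Apply Lemma \ref{strict} from time $s$ and integrate over $p$. Use (\ref{op}) and $|R_p|^2-|m_p^s|^2\leqslant2|R_p-m_p^s|$, and let $T\to\infty$. This gives
\[
c(\epsilon)\operatorname{Leb}\{(t,p):t\geqslant s+1,\ |f_p(t)|\geqslant\epsilon\}\leqslant2\Lambda(s).
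\]
Consequently, for all $\epsilon>0$ and $s+1\leqslant t\leqslant t'$,
\begin{equation}\label{avg}
\int_t^{t'}I\leqslant\epsilon(t'-t)+K\Lambda(s)/c(\epsilon).
\end{equation}

It remains to find, within a bounded time, an $s$ for which $\Lambda(s)$ is small. The solution started from $0$ at time $s-L$ has modulus at most $2\int_{s-L}^s|f_p|$ at time $s$. By (\ref{diff}), $|m_p^{s-L}-m_p^s|(s+t)\leqslant2e^{Kt}\int_{s-L}^s|f_p|$. Using (\ref{forget}) from both times $s$ and $s-L$, we get
\[
\Lambda(s)\leqslant2\int_0^\infty\min\Big\{\kappa_+(t),\ \kappa_+(t+L)+e^{Kt}\int_{s-L}^sI\Big\}dt .
\]
Fix $\epsilon>0$. By dominated convergence there are $L,\delta>0$ such that $\int_{s-L}^sI\leqslant\delta$ implies $K\Lambda(s)\leqslant\epsilon c(\epsilon)$.

Apply (\ref{avg}) with $s=0$ and with $\delta/(2L)$ in place of $\epsilon$. It gives an integer $n$, independent of the solution, such that $\int_1^{1+nL}I\leqslant n\delta$. Hence some $s\in\{1+L,\ldots,1+nL\}$ satisfies $\int_{s-L}^sI\leqslant\delta$. For this $s$, (\ref{avg}) gives $\int_t^{t+1}I\leqslant2\epsilon$ for all $t\geqslant2+nL$.

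By (\ref{smooth}), every nonzero Fourier mode of $\mu_{t,p}$ tends to zero, uniformly in $p$ and in the solution. Since $\mathbb S$ is compact, this proves (i). $\hfill\blacksquare$

\emph{Proof of Theorem \ref{super}:} (i) Take aligned initial phases. The law of $(\theta_p(0),X_p)$ is invariant under a change of sign, so $R_p$ and $f_p$ are real. By (\ref{duhamel}),
\begin{equation}\label{volterra}
R_p(t)=\rho\kappa(t)+\int_0^t\kappa(t-s)\big(1-q_p(s,t)\big)f_p(s)\,ds,
\end{equation}
where $q_p(s,t)=\re E[z_p(s)^2e^{\ii(X_p(t)-X_p(s))}]/\kappa(t-s)$. We claim that, for some $c_0>0$ depending only on $K$ and the noise,
\begin{equation}\label{q}
q_p(s,t)\leqslant\min\big\{1-c_01_{\{s\geqslant1\}},\ \kappa_+(s)+4(\kappa_+*|f_p|)(s)\big\}.
\end{equation}

To prove this, drop the index $p$ and condition on $\varsigma$. Then $X$ is centered Gaussian with nonnegatively correlated increments. Apply (\ref{CM}) with $V=X$ and $U=X(t)-X(s)$. Since $E[e^{\ii U}\mid\varsigma]>0$, the number $q(s,t)$ is a weighted average over $\varsigma$ of
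\[
\re E\big[Z(s;z(0),X+\ii k)^2\mid\varsigma\big],
\]
where $k$ is nondecreasing and depends only on $\varsigma$, $s$ and $t$. This quantity is at most $1$. The extension of (\ref{modes}) gives the second bound in (\ref{q}).

Now let $s\geqslant1$. The variable $\mathsf g=Y^{s-1,+}(1)/\sqrt{2v_+(1)}$ is standard normal. The function $k_1(r)=E[Y(r)\mathsf g]$ vanishes on $[0,s-1]$, is absolutely continuous and nondecreasing, and satisfies $k_1(s)=\sqrt{2v_+(1)}$. The process $X-\mathsf gk_1$ is independent of $\mathsf g$. Freeze this process and $z(0)$, and put
\[
H(\zeta)=1-\re Z\big(s;z(0),X-\mathsf gk_1+\ii k+\zeta k_1\big)^2 .
\]
The function $H$ is harmonic on the upper half-plane, continuous up to the real axis, and takes values in $[0,2]$. At $\zeta=\ii$, (\ref{disc}) gives $g'\geqslant2k_1'(1-g)-Kg$. Integrating over $[s-1,s]$ yields
\[
H(\ii)\geqslant g(s)\geqslant e^{-K}\big(1-e^{-2\sqrt{2v_+(1)}}\big)=:c_1 .
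\]
By the Poisson formula, the mean of $H$ under the standard Cauchy law is at least $c_1$. Choose a bounded interval whose complement has Cauchy measure at most $c_1/4$. On this interval the normal density dominates a positive multiple of the Cauchy density. Hence the mean of $H(\mathsf g)$ is at least some $c_0>0$ depending only on $c_1$. This proves (\ref{q}).

Since $q_p\leqslant1$, (\ref{volterra}) is a linear Volterra equation for $R$ with a nonnegative kernel. Thus $R_p(t)\geqslant\rho\kappa(t)>0$ and $f_p\geqslant0$. Because $K>K_c$, we can choose $L>0$ and $\delta\in(0,1)$, and then $L'>0$, such that
\[
\vartheta:=(1-\delta)\frac{K\lambda}2\int_0^L\kappa>1,\qquad\kappa_+(L')+2K\int_{L'}^\infty\kappa_+\leqslant\frac\delta2 .
\]
Let $t\geqslant t_*:=L+L'+1$. If $\int_{t-L-L'}^tf_p\leqslant\delta/8$, then (\ref{q}) gives $q_p(s,t)\leqslant\delta$ for $s\in[t-L,t]$. Otherwise (\ref{volterra}) and (\ref{q}) give $R_p(t)\geqslant c_0\kappa(L+L')\delta/8=:c_K$. In both cases
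\begin{equation}\label{dich}
R_p(t)\geqslant\min\Big\{c_K,\ (1-\delta)\int_0^L\kappa(s)f_p(t-s)\,ds\Big\}.
\end{equation}

Let $y(t)$ be the largest number such that $R_p(t)\geqslant y(t)\phi(p)$ for all $p$. Then $y(t)\geqslant\rho\kappa(t)$, and (\ref{dich}) gives
\[
y(t)\geqslant\min\Big\{c_K,\ \vartheta\inf_{[t-L,t]}y\Big\},\qquad t\geqslant t_* .
\]
Take the infimum over $[0,T]$, which is positive. Since $\vartheta>1$, it is at least $\min\{c_K,\rho\kappa(t_*)\}$ for every $T$. So $\liminf y>0$. Taking lower limits in the same inequality gives $\liminf y\geqslant c_K$, which proves (i).

(iii) The bounds (\ref{q}) and the positivity of $R$ hold for every $K$. Choose $L$ and $\delta$ such that $\vartheta:=(1-\delta)\frac{K\lambda}2\int_0^Le^{\alpha s}\kappa(s)ds>1$. By Theorem \ref{sub}, $\sup_pf_p(t)\to0$. So for large $t$ we have $q_p(s,t)\leqslant\delta$ on $[t-L,t]$. The function $\tilde y(t)=e^{\alpha t}y(t)$ then satisfies $\tilde y(t)\geqslant\vartheta\inf_{[t-L,t]}\tilde y$ for large $t$. As above, its lower limit is positive, and it must therefore be infinite.

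(ii) We first show that $r(K)\to0$ as $K\downarrow K_c$. Restart any solution at time $t-T$, and compare it with the solution for coupling $K_c$ having the same state and noise. By Gr\"onwall's inequality, the phases at time $t$ differ by at most $(K-K_c)Te^{2KT}$. Let $K\downarrow K_c$ and then $T\to\infty$, using the uniformity in Theorem \ref{sub} (i).

Let $\epsilon=K/K_c-1$ be so small that $\epsilon\leqslant\delta_0$, $2\epsilon<D_\infty$ and $Kr(K)<\delta_0$. After restarting a given solution at a late time, we may assume $|f_p|\leqslant\delta_0$ for all $p$ and $t$. Integrate (\ref{cubic1}) over $p$ with $\alpha=\epsilon$. By (\ref{forget}), $|R_p|^2\leqslant|m_{f_p}|^2+4\kappa_+$. Together with (\ref{op}), this gives
\begin{align*}
ce^{2\epsilon T}\int_{T-1}^T\!\int_0^1|f_p|^2dp\,dt&\leqslant4\int_0^\infty e^{2\epsilon t}\kappa_+\,dt+\int_0^T\!\!\int_0^1e^{2\epsilon t}\big(C\epsilon|f_p|^2-c|f_p|^4\big)dp\,dt\\
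&\leqslant4\int_0^\infty e^{2\epsilon t}\kappa_+\,dt+C\epsilon\,e^{2\epsilon T},
\end{align*}
because the bracket is at most $C\epsilon^2$. Hence $\limsup_{T\to\infty}\int_{T-1}^TI\leqslant C\sqrt\epsilon$. By (\ref{smooth}), $r(K)\leqslant C\sqrt\epsilon$.

For the lower bound, take aligned initial phases and restart at a late time, so that $0\leqslant f_p\leqslant M:=Kr(K)$. Put $\eta(t)=\int_0^1\phi(p)R_p(t)dp$. Then $\int_0^1\phi(p)f_p(t)dp=(1+\epsilon)\eta(t)/\chi$. Use (\ref{forget}), (\ref{cubic2}) and
\[
\int_0^T\kappa*f_p\geqslant\chi\int_0^Tf_p-M\int_0^\infty s\kappa(s)\,ds .
\]
They give
\[
\int_0^T\eta\geqslant(1-CM^2)(1+\epsilon)\int_0^T\eta-C .
\]
By (i), $\int_0^T\eta\to\infty$. Hence $(1-CM^2)(1+\epsilon)\leqslant1$, and so $r(K)\geqslant c\sqrt\epsilon$. $\hfill\blacksquare$

For Theorem \ref{lln} we need a finite-horizon limit that allows the phases to be correlated with the past of the noise.

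\begin{lemma}\label{finite}
Let Assumptions \ref{noise} and \ref{graphon} hold. Consider a sequence along which $N\to\infty$, $h\to0$ and $\|A^N-A\|_{\infty\to1}\to0$. Let $\zeta_i^N\in\mathbb S$ and $x_i^N\in\mathcal C$ be deterministic, and suppose that for some solution of (\ref{model}),
\[
\frac1N\sum_{i=1}^N\delta_{(i/N,\,\zeta_i^N,\,x_i^N)}\to\int_0^1\delta_p\otimes\mathcal L(z_p(0),X_p^-)\,dp\quad\text{weakly}.
\]
Run (\ref{scheme}) from $e^{\ii\theta_i^N(0)}=\zeta_i^N$, with $x_i^N+Y^+_{i/N}$ in place of $X_{i/N}$. Then, for every $T$,
\[
\max_{t_m\leqslant T}E\big[W_1(\mu^{N,h}_{t_m},\mu_{t_m})\big]\to0.
\]
\end{lemma}

\begin{proof}
The field $f_p(t)$ of the limiting solution is jointly continuous. Let $\tilde z_i=e^{\ii\tilde\theta_i}$ solve (\ref{riccati}) with field $f_{i/N}$ and with the initial phase and noise of node $i$. These processes are independent. By tightness of the empirical measures of the $x_i^N$,
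\begin{equation}\label{osc}
\lim_{\delta\downarrow0}\ \sup_N\frac1N\sum_{i=1}^NE\Big[\sup_{s,t\leqslant T,\ |s-t|\leqslant\delta}|\tilde z_i(t)-\tilde z_i(s)|\Big]=0 .
\end{equation}

The solution of (\ref{riccati}) depends continuously on its field, initial state and driving path. For continuous $\varphi$ on $[0,1]\times\mathbb S$, we therefore have
\begin{equation}\label{testlln}
E\Big|\frac1N\sum_{j=1}^N\varphi\big(j/N,\tilde z_j(t)\big)-\int_0^1E[\varphi(q,z_q(t))]\,dq\Big|\to0 .
\end{equation}
Indeed, the means converge by hypothesis and the variance is $O(1/N)$. By (\ref{osc}) and a finite net, the convergence is uniform in $t\leqslant T$ and in $\varphi$ from a compact set.

Take $\varphi(q,z)=A(p,q)z$ for $p\in[0,1]$. The step graphon with values $a_{N,ij}-A(i/N,j/N)$ tends to zero in $\|\cdot\|_{\infty\to1}$. Hence
\[
\sup_{t\leqslant T}\frac1N\sum_{i=1}^NE\Big|\frac K{2N}\sum_{j=1}^Na_{N,ij}\tilde z_j(t)-f_{i/N}(t)\Big|\to0 .
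\]
Let $e_m=\frac1N\sum_iE|\theta_i^N(t_m)-\tilde\theta_i(t_m)|$. The noise increments cancel. The last display, (\ref{osc}) and the continuity of the field give $e_{m+1}\leqslant(1+2Kh)e_m+o(h)$, uniformly for $t_{m+1}\leqslant T$. Thus $\max_{t_m\leqslant T}e_m\to0$. To conclude, apply (\ref{testlln}) to a finite net of the $1$-Lipschitz functions on $\mathbb S$ that vanish at $1$.
\end{proof}

\emph{Proof of Theorem \ref{lln}:} Let $K\leqslant K_c$. Suppose that the expected distance is at least $\epsilon>0$ along a sequence $N_k\to\infty$, $h_k\to0$, at grid times $t^k$. By Theorem \ref{sub} (i), there is $T$ such that every solution satisfies $W_1(\mu_t,\mathsf u)\leqslant\epsilon/8$ for $t\geqslant T$. After passing to a subsequence, one of two cases holds.
\begin{itemize}
\item[(a)] $t^k\leqslant T+1$ for all $k$. We put $s^k=0$.
\item[(b)] $t^k>T+1$ for all $k$. We choose grid times $s^k$ with $t^k-s^k\in[T,T+1]$.
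\end{itemize}
Let $\pi^k$ be the empirical measure of the triples $\big(i/N_k,\,e^{\ii\theta_i^{N_k}(s^k)},\,X_{i/N_k}^{s^k,-}\big)$. By (\ref{split}), conditionally on $\mathcal F_{s^k}$ the scheme after time $s^k$ is the one in Lemma \ref{finite}. Since $W_1\leqslant2$, the conditional expected distance at time $t^k$ is at least $\epsilon/2$ with probability at least $\epsilon/4$.

In case (a), Assumption \ref{network} and the law of large numbers give $\pi^k\to\int\delta_p\otimes\mathcal L(z_p(0),X_p^-)dp$ in probability. We can therefore select realizations of $\pi^k$ that converge to this limit and have conditional expected distance at least $\epsilon/2$. This contradicts Lemma \ref{finite}.

In case (b), the paths $X^{s^k,-}_{i/N_k}$ are independent and have the law of $X^-$. The marginal of $\pi^k$ on labels and paths therefore converges in probability to $dp\otimes\mathcal L(X^-)$. Select realizations for which this marginal converges and the conditional expected distance is at least $\epsilon/2$. Since $\mathbb S$ is compact, a subsequence converges to a measure $\pi$ with this marginal.

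Disintegrate $\pi$ with respect to the label and the path. Draw $z'_p(0)$ from the resulting kernel at $(p,X_p^-)$, using auxiliary randomness included in $\mathcal F_0$. This defines a solution with averaged law $\mu'_t$, to which Lemma \ref{finite} applies. The conditional expected distance is therefore at most
\[
o(1)+W_1\big(\mu'_{t^k-s^k},\mu_{t^k}\big)\leqslant o(1)+\epsilon/4 ,
\]
which is again a contradiction.

Now let $K>K_c$, take aligned initial phases, and fix $N$ and $h$. The Gaussian process $\hat Y=\frac1N\sum_iY_{i/N}$ is independent of the differences $Y_{i/N}-\hat Y$, the static frequencies and the initial phases. By (\ref{scheme}), $\theta_i^N(t_m)-\hat Y(t_m)$ is a function of those quantities. Hence
\[
\big|E[e^{\ii\theta_i^N(t_m)}]\big|\leqslant\big|E[e^{\ii\hat Y(t_m)}]\big|=e^{-v(t_m)/N}\to0\quad\text{as }m\to\infty .
\]
On the other hand, Theorem \ref{super} (i) and Fatou's lemma give $\liminf_{t\to\infty}\int_0^1R_p(t)dp\geqslant c_K\int_0^1\phi$. Testing $W_1$ against the function $z\mapsto\re z$ proves the lower bound. $\hfill\blacksquare$

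\end{document}
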